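# AN ELEMENTARY PROOF OF THE EFFECTIVE-SPARSITY BOUND FOR DISTRIBUTION ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The error of an empirical distribution is often measured against weights computed from the same sample. The effective-sparsity theorem of Anonymous (2027) bounds this error with no explicit dependence on the alphabet size. Its proof uses McDiarmid's inequality, symmetrization, and a cited concentration theorem for the missing mass. We prove the full statement in about a page, using none of these tools. *The only tail inequality used is Markov's.* First, running Hoeffding's binomial calculation with $\cosh x-1$ in place of $e^x$ bounds each cell's failure probability in proportion to its mass, so a union bound costs nothing. Second, expanding a product and bounding an exponential by its chord gives the required missing-mass estimate. The proof retains every constant of the theorem and also yields a smaller leading coefficient.

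## 1 INTRODUCTION

Suppose that $n$ independent draws from $\boldsymbol p=(p_1,\dots,p_K)$ have empirical frequencies $\hat{\boldsymbol p}$. Generalization analysis and off-policy evaluation both lead to the quantity $\sum_i f_i(p_i-\hat p_i)$, with weights $f_i$ chosen after seeing the draws. Theorem 3.1 of Anonymous (2027), which we call the source paper, controls it through the centered $\ell_1$ mass of the observed weights and the probability of the unseen cells. The difficulty lies in two estimates that must be free of $K$: one for the largest cell error and one for the missing mass.

Our first contribution is a proof of the first estimate that treats one cell at a time. Hoeffding's inequality gives every cell the same failure bound, so summing it loses a factor $K$. A small change to its proof gives

$$\Pr(|\hat p_i-p_i|>t)\le 8e^4\,p_i\,e^{-2nt^2}\qquad (t\ge 1/\sqrt n).$$

The factors $p_i$ sum to one, and the joint law of the cells plays no role.

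Our second contribution is a direct proof of the second estimate. The indicators of the unseen cells are dependent, and their weights can be very unequal. We handle the dependence with $1-\sum p_i\le\prod(1-p_i)$, and the unequal weights with one use of convexity.

Both proofs follow one principle: *charge each cell in proportion to its probability, and then add.*

**Roadmap.** Section 2 credits earlier arguments, Section 3 states the theorem, and Section 4 compares the proofs. Appendix A contains the entire proof and uses no cited result.

**Notations.** We write $[K]=\{1,\dots,K\}$. The set of observed cells is $\mathbb T=\{i:\hat p_i>0\}$, and the missing mass is $M=\sum_{i\notin\mathbb T}p_i$. Cell $i$ is unseen with probability $q_i=(1-p_i)^n$, so $M$ has mean $e_o=\sum_i p_iq_i$.

## 2 RELATED WORK

**Largest cell error.** The standard argument combines McDiarmid's inequality with $\mathbb E\|\boldsymbol p-\hat{\boldsymbol p}\|_\infty\le(\sum_i\operatorname{Var}\hat p_i)^{1/2}\le 1/\sqrt n$. This is already shorter than the source paper's symmetrization, and it gives the baseline recorded by Kontorovich & Painsky (2025). Their own first bound is the closest precedent for our method: it applies Markov's inequality to a sum of even binomial moments. Finer distribution-dependent estimates appear in Cohen & Kontorovich (2023) and Cohen et al. (2026). We take the second-derivative calculation from Hoeffding (1963). Testing with a convex function that vanishes at zero is familiar from Orlicz-norm arguments, and $\cosh$ is used for tail bounds by Pinelis (1994). Our step is to combine these devices to get the factor $p_i$ while keeping the exponent $2nt^2$.

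**Missing mass.** McAllester & Ortiz (2003) prove $\Pr(M>e_o+t)\le e^{-nt^2}$. Berend & Kontorovich (2013) simplify the proof, using negative association and the Kearns–Saul inequality. Skorski (2020; see also 2023) shows that, after the negative-association step, elementary Bernstein-type estimates suffice for a sub-Gaussian tail. Our intermediate bound (7) is essentially the estimate behind Proposition 3.8 of Ben-Hamou et al. (2017). The subset expansion leading to it is a known way to prove Chernoff bounds under negative correlation (Panconesi & Srinivasan, 1997; Impagliazzo & Kabanets, 2010). Our step is the chord estimate (8), which passes from (7) directly to the constant that the theorem needs.

## 3 WEIGHTED DEVIATIONS FROM I.I.D. SAMPLES

The following is Theorem 3.1 of the source paper, strengthened by its last sentence. It is proved in Appendix A.

**Theorem 3.1.** *Draw a sample $\boldsymbol X$ of $n$ independent points, each falling in cell $i\in[K]$ with probability $p_i$. Let the real numbers $f_1,\dots,f_K$ and $c$ be arbitrary functions of $\boldsymbol X$. Choose $c^*$ to minimize $a\mapsto\sum_{i\in\mathbb T}|f_i-a|$, and call the minimum $s_{\rm eff}$. For $\delta_1,\delta_o\in(0,1)$, put*

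$$\alpha=\frac2{\sqrt n}+\sqrt{\frac{\ln(1/\delta_1)}{2n}},\qquad f_o^c=\frac1M\sum_{k\notin\mathbb T}(f_k-c)p_k,$$

*with $f_o^c=0$ when $M=0$. With probability at least $1-\delta_1$,*

$$\sum_{i=1}^K f_i(p_i-\hat p_i)\le\alpha\sum_{i\in\mathbb T}|f_i-c|+\sum_{k\notin\mathbb T}(f_k-c)p_k,\tag{1}$$

$$\sum_{i=1}^K f_i(p_i-\hat p_i)\le\alpha\,s_{\rm eff}+\sum_{k\notin\mathbb T}(f_k-c^*)p_k.\tag{2}$$

*With probability at least $1-\delta_1-\delta_o$,*

$$\sum_{i=1}^K f_i(p_i-\hat p_i)\le\alpha\sum_{i\in\mathbb T}|f_i-c|+|f_o^c|\,e_o+|f_o^c|\sqrt{\frac{2\ln(1/\delta_o)}n}.\tag{3}$$

*All three bounds remain valid with $\alpha$ replaced by the smaller number*

$$\beta=\sqrt{\frac{7+\ln(1/\delta_1)}{2n}}.$$

**Remark 3.1 (Where the difficulty lies).** Take $c=0$. Let $f_i$ be the sign of $p_i-\hat p_i$ at one observed cell of largest error, and zero elsewhere. Then (1) says $\max_{i\in\mathbb T}|p_i-\hat p_i|\le\alpha$. Now let $f_i$ instead be the indicator of $i\notin\mathbb T$. Then (3), with $\delta_1\to0$, says $\Pr(M>e_o+t)\le e^{-nt^2/2}$ for all $t>0$. Both estimates are thus special cases of the theorem, and citing either would assume part of it. We prove both.

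**Remark 3.2 (The leading coefficient).** The experiments in the source paper use $\delta_1=0.005$. At this level $\alpha\approx3.63/\sqrt n$, whereas $\beta\approx2.48/\sqrt n$.

## 4 COMPARISON WITH EARLIER PROOFS

The reduction of the theorem to the two estimates is a one-line centering identity, which we keep from the source paper. The table compares the remaining work. Its middle route is the simplest one we could assemble from the literature in Section 2.

| Step | Source paper | Simplest earlier route | This proof |
|---|---|---|---|
| Largest cell error | McDiarmid, symmetrization, Rademacher average | McDiarmid and a bound on the mean | One binomial calculation and a union bound |
| Dependence among unseen cells | Cited | Negative association | Expanding a product |
| Unequal masses of unseen cells | Cited | Kearns–Saul, or Bernstein-type moment estimates | One chord bound |

The usual proof of McDiarmid's inequality constructs a Doob martingale, bounds the conditional ranges of its increments, and applies Hoeffding's lemma to each. Lemma A.1 needs only the Bernoulli calculation underlying Hoeffding's lemma, and includes that calculation. Lemma A.2 needs no comparison with independent variables, no bounds on higher moments, and no split into heavy and light cells.

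## 5 CONCLUSION

The effective-sparsity theorem follows from Markov's inequality and one-variable calculus. In both halves of the proof, the alphabet size disappears because $\sum_i p_i=1$.

The two lemmas are not optimal in themselves. The prefactor $8e^4$ is chosen for brevity. The missing-mass exponent $nt^2/2$ is exactly what the theorem asserts, but is half of the exponent obtained by McAllester & Ortiz (2003).

## A PROOFS FOR THE WEIGHTED DEVIATION BOUND

*Proof of Theorem 3.1.* The errors $p_i-\hat p_i$ sum to zero, and $\hat p_k=0$ outside $\mathbb T$. Hence, for every sample,

$$\sum_{i=1}^K f_i(p_i-\hat p_i)=\sum_{i\in\mathbb T}(f_i-c)(p_i-\hat p_i)+\sum_{k\notin\mathbb T}(f_k-c)p_k.\tag{4}$$

Since $\beta\ge1/\sqrt n$, Lemma A.1 below and a union bound give

$$\Pr\Big(\max_i|p_i-\hat p_i|>\beta\Big)\le\sum_i 8e^4p_i\,e^{-7}\delta_1=(2/e)^3\delta_1\le\delta_1.$$

Outside this event, the first sum on the right of (4) is at most $\beta\sum_{i\in\mathbb T}|f_i-c|$, for all weights and centers at once. This proves (1) with $\beta$, and the choice $c=c^*$ proves (2).

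The last sum in (4) equals $f_o^cM\le|f_o^c|M$. By Lemma A.2 below, $M\le e_o+\sqrt{2\ln(1/\delta_o)/n}$ except with probability at most $\delta_o$. A union bound gives (3) with $\beta$. Finally, $\beta\le\sqrt{7/(2n)}+\sqrt{\ln(1/\delta_1)/(2n)}<\alpha$. □

**Lemma A.1 (One cell).** *Let $N\sim\operatorname{Bin}(n,r)$ and $D=N/n-r$. For every $t\ge1/\sqrt n$,*

$$\Pr(|D|>t)\le 8e^4\,r\,e^{-2nt^2}.$$

*Proof.* Since $|D|\le1$, we may assume $t\le1$. We have $\mathbb Ee^{nsD}=e^{n\phi(s)}$, where $\phi(s)=\ln(1-r+re^s)-rs$. Here $\phi(0)=\phi'(0)=0$, and

$$\phi''(s)=\rho(1-\rho)\qquad\text{with}\qquad\rho=\frac r{r+(1-r)e^{-s}}.$$

For $|s|\le4$ the denominator is at least $e^{-4}$, so $\phi''(s)\le v/4$ with $v=\min\{1,4e^4r\}$. Taylor's theorem then gives $\phi(\pm4t)\le2vt^2$.

Put $y=e^{2nt^2}>2$ and $W=\cosh(4ntD)-1\ge0$. The convex function $x\mapsto y^x$ lies below its chord on $[0,1]$, so

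$$\mathbb EW\le y^v-1\le v(y-1).\tag{5}$$

If $|D|>t$, then $W\ge y^2/2-1\ge y(y-1)/2$. Markov's inequality gives $\Pr(|D|>t)\le2v/y\le8e^4re^{-2nt^2}$. □

**Lemma A.2 (Unseen cells).** *For every $t>0$,*

$$\Pr(M>e_o+t)\le e^{-nt^2/2}.$$

*Proof.* Since $M\le1$, we may assume $t\le1$. Put $\lambda=nt\le n$ and $w_i=e^{\lambda p_i}-1\ge0$. Let $I_i$ be the indicator of $i\notin\mathbb T$. For each $A\subseteq[K]$,

$$\mathbb E\prod_{i\in A}I_i=\Big(1-\sum_{i\in A}p_i\Big)^n\le\prod_{i\in A}q_i,\tag{6}$$

by repeated use of $1-a-b\le(1-a)(1-b)$ for $a,b\ge0$. Expand the product $e^{\lambda M}=\prod_i(1+w_iI_i)$ and apply (6) to each term. This gives

$$\mathbb Ee^{\lambda M}\le\prod_i(1+w_iq_i)\le\exp\Big(\sum_iw_iq_i\Big).\tag{7}$$

The convex function $u\mapsto q_ie^{up_i}$ equals $q_i$ at $u=0$. It is at most $1$ at $u=n$, because $q_i\le e^{-np_i}$. On $[0,n]$ it lies below its chord, and hence below $q_i+u/n$. Therefore

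$$w_iq_i=p_i\int_0^\lambda q_ie^{up_i}\,du\le p_i\Big(\lambda q_i+\frac{\lambda^2}{2n}\Big).\tag{8}$$

Summing (8) over $i$ and substituting in (7) gives $\mathbb Ee^{\lambda(M-e_o)}\le e^{\lambda^2/(2n)}$. By Markov's inequality,

$$\Pr(M>e_o+t)\le e^{-\lambda t+\lambda^2/(2n)}=e^{-nt^2/2}.\qquad\square$$
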